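# On the effect of boundary conditions on the iteration count of Krylov-accelerated Schwarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-level Schwarz methods on a chain of subdomains slow down as the external conditions approach Neumann conditions. We determine how much of this loss Krylov acceleration can recover. We consider the Laplace equation on $N$ identical rectangles with overlap $2\delta$, Dirichlet transmission conditions, and constant Dirichlet, Neumann or Robin external conditions, at the continuous level and in exact arithmetic. For tolerances between $10^{-3N}$ and $10^{-2}$, we prove matching lower and upper bounds on the worst-case iteration count. For Neumann conditions the count is of order $N\delta^{-\alpha}+N^{1/(2-2\alpha)}\delta^{-1/2}$, whereas the condition number suggests $N\delta^{-1/2}$. The exponent $\alpha\in(0,1/2)$ depends on the aspect ratio $L$ of the subdomains through $L\alpha\tan(\pi\alpha)=1$.

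## 1 Introduction

We study how many Krylov iterations one-level Schwarz methods need for the problem
$$
\begin{aligned}
&-\Delta u=f\ \text{ in }\Omega=(a_1,b_N)\times(0,1),\qquad u(a_1,\cdot)=u(b_N,\cdot)=0,\\
&q_bu-\partial_yu=0\ \text{ at }y=0,\qquad q_tu+\partial_yu=0\ \text{ at }y=1.
\end{aligned}\tag{1}
$$
The constants $q_b,q_t\in[0,\infty]$ define the external conditions: $0$ means Neumann (N), $\infty$ means Dirichlet (D), and any other value means Robin (R). The $N\ge2$ subdomains are $\Omega_j=(a_j,b_j)\times(0,1)$, with $a_j=(j-1)L$, $b_j=jL+2\delta$ and $0<\delta\le L/4$. Throughout, $c$ and $C$ are positive constants depending only on $L$, and $A\asymp B$ means $cB\le A\le CB$.

For external Dirichlet conditions, the parallel Schwarz method (PSM) on this chain is weakly scalable [5, 6]. Ciaramella and Mechelli [7] extended this to all pairs of external conditions except (NN). They also found that (RR) and (NR) are not robust as the Robin parameter tends to zero. Limiting spectra as $N\to\infty$ are computed in [3] and used in [9] to optimize transmission conditions. These results concern stationary iterations. For Krylov acceleration, the standard estimate is the square root of the condition number [14]. At a fixed tolerance, it gives $O(N\delta^{-1/2})$ iterations for (NN). Clustered or discrete spectra can give faster convergence [1, 2, 10, 13], but to our knowledge the true order of the count for (1) has not been determined.

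Our goal is to find this order. Let $\kappa_0^2$ be the first eigenvalue of $-\partial_{yy}$ with the external conditions. For a tolerance $\varepsilon$, define $\alpha$, $\gamma$ and $N_*$ by
$$
L\alpha\tan(\pi\alpha)=1,\quad 0<\alpha<\tfrac12,\qquad \gamma=\frac1{2(1-\alpha)},\qquad N_*=\min\Big\{N,\frac{\log(1/\varepsilon)}{\kappa_0}\Big\},\tag{2}
$$
with $N_*=N$ if $\kappa_0=0$. Note that $1/2<\gamma<1$. We will show that, for $10^{-3N}\le\varepsilon\le10^{-2}$, the worst-case iteration count satisfies
$$
n(\varepsilon)\asymp N_*\,\delta^{-\alpha}+N_*^{\gamma}\,\delta^{-1/2}.
$$
In particular, for small overlap and fixed tolerance, Neumann conditions cost a factor of order $N^\gamma$ more than Dirichlet conditions, and no polynomial acceleration can lower this exponent.

The result covers two methods. For the first, let $g\in L^2(0,1)^{2N-2}$ collect Dirichlet data on the interfaces $x=a_2,\dots,a_N$ and $x=b_1,\dots,b_{N-1}$. Solve the homogeneous problem on each $\Omega_j$ with these data and the conditions of (1) on $\partial\Omega$. The traces of each solution on the interfaces interior to its subdomain form $Tg$. Thus $T$ is the error propagation operator of the PSM, and we apply full GMRES in $L^2$ to $I-T$.

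The second method is the conjugate gradient method (CG) with the additive Schwarz preconditioner. The preconditioned operator is $\mathcal P=\sum_j\mathcal P_j$, where $\mathcal P_j$ is the energy-orthogonal projection onto the functions that vanish outside $\Omega_j$.

In either case, $n(\varepsilon)$ is the least number of steps that reduces the GMRES residual, or the energy norm of the CG error, by the factor $\varepsilon$ for all initial data. Both methods minimize over the Krylov space. Hence the lower bound also applies to relaxation, Chebyshev acceleration and restarted methods. We do not treat Robin transmission conditions, discretization or rounding errors.

The proof builds on the potential-theoretic view of Krylov methods [2, 10] and on two ideas from approximation on equally spaced points. One is to combine prescribed zeros with a Chebyshev factor [12]. The other is the Coppersmith–Rivlin inequality [8], which was used for degree lower bounds in [4]. The new ingredient is a balance between many exponentially thin eigenvalue clusters, which produces the equation for $\alpha$. The clusters are described in Section 2, the bounds are proved in Section 3, and the external conditions are compared in Section 4.

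## 2 Schwarz eigenvalues for mixed external conditions

The eigenvalues $\kappa_k^2$, $k=0,1,\dots$, of $-\partial_{yy}$ with the external conditions are determined by
$$
\kappa_k=k\pi+\arctan(q_b/\kappa_k)+\arctan(q_t/\kappa_k),
$$
with $\kappa_0=0$ for (NN); compare [7, Theorem 1]. In particular, $\kappa_0\asymp\min\{1,\sqrt{q_b+q_t}\}$. Each arctangent is nonincreasing in $\kappa$, with slope at most $1/(2\kappa)$ in modulus. Hence $s_k:=\kappa_k/\pi$ satisfies
$$
k\le s_k\le k+1\quad(k\ge0),\qquad \tfrac12\le s_{k+1}-s_k\le1\quad(k\ge1).\tag{3}
$$
We set $K=1/(4\pi\delta)$, so that $K\ge c$.

**Theorem 1 (Eigenvalue clusters).** *The operator $T$ is self-adjoint, with a complete set of eigenvectors, for an inner product whose squared norm lies between $1/2$ and $3/2$ times the squared $L^2$ norm. Its eigenvalues are $\pm\exp(-\sigma_{k,i}/(2K))$, for $k\ge0$ and $1\le i\le N-1$. The cluster $\Sigma_k=\{\sigma_{k,i}\}_i$ lies in an interval $I_k\subset[0,\infty)$ containing $s_k$, and:*

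*(a) $|I_k|\le C(k+1)e^{-\pi(L-2\delta)k}$ for all $k$, and $\min I_k\ge c$ for $k\ge1$;*

*(b) $\sigma_{0,i}\asymp\kappa_0^2+(i/N)^2$;*

*(c) for $1\le m\le N-1$, there is a set $X\subset\Sigma_k$ of $m$ points such that*
$$\prod_{x'\in X\setminus\{x\}}|x-x'|\ge(ce^{-\pi Lk})^{m-1}\qquad\text{for all }x\in X.$$

*Proof.* Let $g_j^-$ and $g_j^+$ be the $k$-th Fourier coefficients of the data at $a_j$ and $b_j$, with $g_1^-=g_N^+=0$. As in [6], on this mode
$$
(Tg)^-_{j+1}=tg_j^-+rg_j^+,\qquad (Tg)^+_{j-1}=rg_j^-+tg_j^+,
$$
where
$$
r=\frac{\sinh(\kappa_kL)}{\sinh(\kappa_k(L+2\delta))},\qquad t=\frac{\sinh(2\kappa_k\delta)}{\sinh(\kappa_k(L+2\delta))},
$$
with limits taken if $\kappa_k=0$. We have $t/r\le2\delta/L\le1/2$. The matrix of this map is $\Pi S$, where $\Pi$ exchanges $g_j^+$ with $g_{j+1}^-$, and $S$ is block diagonal with interior blocks $\begin{pmatrix}r&t\\t&r\end{pmatrix}$ and two end blocks $r$. It is self-adjoint for the inner product defined by $S/r$. This proves the first claim.

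For $\theta\in[0,\pi]$, put $\psi=\arcsin((t/r)\sin\theta)$ and $\mu=te^{-\mathrm i\theta}+re^{\mathrm i\psi}$. The number $\mu$ is real and traces a branch of the limiting curve in [3]. Differentiation gives
$$
|\psi'|\le\tfrac12,\qquad \mu'=-t(1+\psi')\sin\theta,\qquad\mu(0)=r+t,\quad\mu(\pi)=r-t.\tag{4}
$$
Let $\theta_i$ solve $N\theta+\psi(\theta)=i\pi$, for $1\le i\le N-1$. At $\theta=\theta_i$, substitution shows that
$$g_j^-=\sin((j-1)\theta),\qquad g_j^+=\sin(j\theta+\psi)$$
is an eigenvector with eigenvalue $\mu(\theta_i)$. Multiplying its entries by $(-1)^j$ gives the eigenvalue $-\mu(\theta_i)$. These $2N-2$ eigenvalues are distinct, so there are no others.

Define $\sigma_k(\theta)=-2K\log\mu(\theta)$, $\sigma_{k,i}=\sigma_k(\theta_i)$ and $I_k=\sigma_k([0,\pi])$. We have
$$
r+t=\frac{\cosh(\kappa_k(L/2-\delta))}{\cosh(\kappa_k(L/2+\delta))},\qquad r-t=\frac{\sinh(\kappa_k(L/2-\delta))}{\sinh(\kappa_k(L/2+\delta))}.
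$$
Therefore the endpoints of $I_k$ are the means of $s_k\tanh(\kappa_kx)$ and $s_k\coth(\kappa_kx)$ over $|x-L/2|\le\delta$. This gives $s_k\in I_k$, $\min I_k\ge c$ for $k\ge1$, and $\sigma_0(0)\asymp\kappa_0^2$.

By (4), $\sigma_k'\asymp(t/(\delta r))\sin\theta$. Since $\sinh x\asymp xe^x/(1+x)$, we obtain
$$
ce^{-\pi Lk}\sin\theta\le\sigma_k'(\theta)\le C(k+1)e^{-\pi(L-2\delta)k}\sin\theta.
$$
Together with $\theta_i\asymp i/N$, this proves (a) and (b).

For (c), take the indices $i=l\lfloor(N-1)/m\rfloor$, $l=1,\dots,m$. The $l$-th and $l'$-th angles differ by at least $c|l-l'|/m$. Hence the corresponding points differ by at least $ce^{-\pi Lk}(|l-l'|/m)^2$. The claim follows from
$$
(l-1)!\,(m-l)!\ge2^{1-m}(m-1)!\ge(m/(2e))^{m-1}.\tag{5}
$$
∎

For $k=0$, the number $r+t$ is the bound $\rho(\cdot,\delta)$ of [7], evaluated at the frequency $\kappa_0$ (rather than at the eigenvalue $\kappa_0^2$, as written there).

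By (a), we can fix an integer $k_0\ge2$, depending only on $L$, such that $|I_k|\le1/8$ for $k\ge k_0$ and $I_k\subset[0,k_0+1]$ for $k<k_0$. By (3), the intervals with $k\ge k_0$ are at least $1/4$ apart.

Since the spectrum is symmetric, we use the variable $z=K(1-\mu^2)$. Put
$$
\phi(s)=K(1-e^{-s/K}),\qquad Z_k=\phi(\Sigma_k),\qquad Z=\bigcup_{k\ge0}Z_k.
$$
Then $\frac12\min\{s,K\}\le\phi(s)\le\min\{s,K\}$. Moreover, for $s\ge0$ and $s'>0$,
$$
e^{-s/K}\Big|1-\frac s{s'}\Big|\le\Big|1-\frac{\phi(s)}{\phi(s')}\Big|\le\Big|1-\frac s{s'}\Big|.\tag{6}
$$
To see this, compare $\phi(s')-\phi(s)=(s'-s)\int_0^1e^{-(\tau s'+(1-\tau)s)/K}d\tau$ with the same identity at $s=0$.

Let $n_Z(\varepsilon)$ be the least degree of a real polynomial $Q$ with $Q(0)=1$ and $|Q|\le\varepsilon$ on $Z$.

**Lemma 2 (Reduction to polynomials).** *For both methods and $0<\varepsilon<1/2$,*
$$n_Z(2\varepsilon)\le n(\varepsilon)\le2n_Z(\varepsilon/2)+1.$$

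*Proof.* The interfaces cut $\Omega$ into $2N-1$ rectangles. A function supported in one of them is an eigenfunction of $\mathcal P$ with eigenvalue $1$ or $2$. The orthogonal complement of these functions consists of the piecewise harmonic functions. On their traces, $I-\mathcal P$ acts as $T$. Indeed, each interface is interior to exactly one $\Omega_j$, and $v-\mathcal P_jv$ solves the homogeneous problem on $\Omega_j$ with the traces of $v$. Expanding in Fourier modes, we find that $I-\mathcal P$ has an eigenbasis whose eigenvalues are $0$, $-1$ and those of $T$.

For a self-adjoint matrix, the worst-case reduction after $n$ minimizing Krylov steps equals the least uniform norm on the spectrum of a normalized polynomial of degree at most $n$ [11]. This extends to our operators by restriction to finitely many eigenvalues and compactness. In the variable $\mu$, the normalization is $P(1)=1$. For GMRES, the change of norm in Theorem 1 costs a factor at most $\sqrt3<2$.

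Given $Q$, the polynomial $P(\mu)=\frac{1+\mu}2Q(K(1-\mu^2))$ proves the upper bound, since $0$ is a limit of eigenvalues of $T$. Conversely, given $P$ of degree $n\ge1$, consider
$$\tfrac{1+\mu}2P(\mu)+\tfrac{1-\mu}2P(-\mu).$$
This polynomial is even, equals $1$ at $\mu=1$, and has no larger uniform norm on the spectrum of $T$. Its degree in $z$ is at most $(n+1)/2\le n$. ∎

## 3 Iteration counts and scalability

In this section $0<\varepsilon\le10^{-2}$, so that $N_*\ge1$. For $M\ge1$, set
$$
\Phi(M)=\max\{MK^\alpha,M^\gamma K^{1/2}\}=MK^{1/2}\min\{K,M^{2\gamma}\}^{\alpha-1/2}.\tag{7}
$$
Both bounds place about $Mw_j$ points in the $j$-th cluster, where $w_j=(j+1)^\alpha-j^\alpha$. These points serve as zeros in the upper bound and as interpolation nodes in the lower bound. On the $k$-th cluster, each point of that cluster contributes a factor of about $e^{-\pi Lk}$. Our first lemma shows that the other clusters balance this contribution when $\alpha$ is given by (2).

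**Lemma 3 (Balance of the clusters).** *Let $k_0\le R\le k<J$ be integers, let $y_j\in I_j$, and put*
$$
\Lambda=\sum_{R\le j<J,\ j\ne k}w_j\log\Big|1-\frac{y_k}{y_j}\Big|-\pi Lk\,w_k.
$$
*Then, with constants independent of $R$, $k$ and $J$,*
$$
\alpha kJ^{\alpha-1}-R^\alpha\Big(\log\frac kR+C\Big)\le\Lambda\le CkJ^{\alpha-1}-R^\alpha\Big(\log\frac kR+c\Big)+C.
$$

*Proof.* The weight $w_j$ is the mass of $[j,j+1]$ for the measure $d(\xi^\alpha)$. If $|j-k|\ge10$ and $\xi\in[j,j+1]$, then $\log|1-y_k/y_j|$ and $\log|1-k/\xi|$ differ by at most $C(1/j+1/|j-k|)$. The weighted sum of these errors is bounded by the Cauchy–Schwarz inequality, because $\alpha<1/2$ gives $\sum w_j^2<\infty$. If $|j-k|<10$, then the summand, when present, and the integral over $[j,j+1]$ are both $O(k^{\alpha-1}\log k)=O(1)$. Hence the sum in $\Lambda$ equals
$$\int_R^J\log|1-k/\xi|\,d(\xi^\alpha)+O(1).$$

For $z$ off the negative axis, $\int_0^\infty\log(1+z/\xi)\,d(\xi^\alpha)=\pi z^\alpha/\sin(\pi\alpha)$. Taking real parts as $z\to-k$ and using (2), we get
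$$
\int_0^\infty\log|1-k/\xi|\,d(\xi^\alpha)=\pi k^\alpha\cot(\pi\alpha)=\pi L\alpha k^\alpha=\pi Lk\,w_k+O(1).
$$
Thus $\Lambda=G-H+O(1)$, where
$$
G=-\int_J^\infty\log\Big(1-\frac k\xi\Big)d(\xi^\alpha)=J^\alpha\sum_{i\ge1}\frac{\alpha(k/J)^i}{i(i-\alpha)},\qquad H=\int_0^R\log\Big(\frac k\xi-1\Big)d(\xi^\alpha).
$$
The series gives $\alpha kJ^{\alpha-1}\le G\le CkJ^{\alpha-1}$. From $(k/R)(R/\xi-1)\le k/\xi-1\le k/\xi$ we obtain
$$
\int_0^1\log(1/\xi-1)\,d(\xi^\alpha)\le R^{-\alpha}H-\log(k/R)\le1/\alpha.
$$
The integral on the left is positive: its integrand is odd about $1/2$ and positive on $(0,1/2)$, and the density $\alpha\xi^{\alpha-1}$ is strictly decreasing. ∎

**Theorem 4 (Upper bound).** *If $10^{-3N}\le\varepsilon\le10^{-2}$, then $n_Z(\varepsilon/2)\le C\Phi(N_*)$.*

*Proof.* We construct a product $Q=Q_0W$, where $Q_0$ treats the first cluster and $W$ treats all the others.

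*The factor $Q_0$.* There is a polynomial of degree at most $CN_*$ with
$$
Q_0(0)=1,\qquad|Q_0|\le\varepsilon/2\ \text{ on }Z_0,\qquad|Q_0(z)|\le(2+z)^{CN_*}\ \text{ for }z\ge0.\tag{8}
$$
If $N_*=N$, take $\prod_{\zeta\in Z_0}(1-z/\zeta)$, and use Theorem 1(b) and $\prod_{i<N}(N/i)\le e^N$. Otherwise, take the normalized Chebyshev polynomial of degree $m=\lceil CN_*\rceil$ on an interval $[c\kappa_0^2,C]\supset Z_0$. It is bounded by $2e^{-cm\kappa_0}$ there. It is also bounded by $1$ on $[0,C]$, which gives the growth bound.

*The factor $W$.* Let $M\ge N_*$, and let $R\ge k_0$ be an integer constant to be fixed below. Put
$$J=\max\{R,\lfloor\min\{K,N_*^{2\gamma}\}\rfloor\}.$$
Then $J\le CK$. If $J>R$, we also have $J\le K$ and $MJ^{\alpha-1}\ge1$.

Let $\mathcal C_m$ be the Chebyshev polynomial of degree $m=2+\lceil3\sqrt{K/J}\rceil$. Let $\ell$ be the affine function with $\ell(-J)=\cos(\pi/(2m))$ and $\ell(0)=\cos(\pi/m)$. Its slope is negative and at most $\pi^2/(2m^2J)$ in modulus, so $\ell([0,K])\subset[-1,1]$. Hence $F(z)=-\mathcal C_m(\ell(z))/(1+z/J)$ is a polynomial with
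$$F(0)=1,\qquad |F(z)|\le(1+z/J)^{-1}\ \text{ on }[0,K].$$
For a large constant $\beta\ge1$, define
$$
W=Q_1F^{\lceil\beta MJ^\alpha\rceil},\qquad Q_1(z)=\prod_{R\le j<J}\Big(1-\frac z{\phi(s_j)}\Big)^{\lceil Mw_j\rceil}.
$$
The degree of $W$ is at most $CMJ^{\alpha-1/2}K^{1/2}$. We claim that
$$
|W|\le1\ \text{ on }Z_0,\qquad|W(z)|\le(2+z)^{-cM}\ \text{ on }Z_k,\quad k\ge1.\tag{9}
$$
Write $z=\phi(s)$ with $s\in\Sigma_k$. There are three cases.

*Case $R\le k<J$.* Since $k\le K$, Theorem 1(a) gives $|1-s/s_k|\le\min\{1,Ce^{-\pi Lk}\}$. Rounding up the exponents increases $\log|Q_1(z)|$ by at most $\sum_{1\le j\le s}\log(s/j)\le s$. By (6) and Lemma 3,
$$
\log|Q_1(z)|\le-MR^\alpha\big(\log(k/R)+c\big)+CM+CMkJ^{\alpha-1},
$$
with constants independent of $R$. We now fix $R$ so that $cR^\alpha\ge C+1$. Since $z\asymp k$, the power of $F$ contributes at most $-c\beta MkJ^{\alpha-1}$ to $\log|W(z)|$. For large $\beta$, we get $\log|W(z)|\le-M(1+\log(k/R))$, which implies (9).

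*Case $k<R$.* Here $s\le R+1\le\frac32s_j$ for all $j\ge R$, so every factor of $W$ has modulus at most $1$. If $k\ge1$, then also $s,z\ge c$. If $J>R$, the factor with $j=R$ is then at most $e^{-cM}$ in modulus. If $J=R$, the same holds for the power of $F$. This gives (9).

*Case $k\ge J$.* Here $z\ge cJ$. For $R\le j<J$, we have $\lceil Mw_j\rceil\le CMj^{\alpha-1}$ and $|1-z/\phi(s_j)|\le(2J/j)(1+z/J)$. Summation gives
$$\log|Q_1(z)|\le CMJ^\alpha\log(1+z/J).$$
For large $\beta$, therefore, $\log|W(z)|\le-MJ^\alpha\log(1+z/J)\le-cM\log(2+z)$. This completes the proof of (9).

Finally, take $M=AN_*$ with a large constant $A$. Our assumption and $\kappa_0\le\pi$ give $\log(1/\varepsilon)\le7N_*$. By (8) and (9), $|Q_0W|\le\varepsilon/2$ on $Z$. By (7), the degree is at most $C\Phi(N_*)$. ∎

For the lower bound we use the Bernstein and Markov inequalities and two further classical facts. Write $\|Q\|_\Gamma$ for the maximum of $|Q|$ on a real interval $\Gamma$. The Bernstein–Walsh inequality gives
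$$
|Q(\zeta)|\le\|Q\|_\Gamma\exp\big(C\deg Q\,\sqrt{h/|\Gamma|}\big)\qquad\text{if }\operatorname{dist}(\zeta,\Gamma)\le h.\tag{10}
$$
Next, let $\mathcal IQ$ be the polynomial of degree less than $m$ that interpolates $Q$ at $m$ points of the disc $|z-z_0|\le h$, counted with multiplicity. Hermite's remainder formula gives, on that disc,
$$
|Q-\mathcal IQ|\le2\cdot3^{-m}\max_{|\zeta-z_0|=7h}|Q(\zeta)|.\tag{11}
$$

**Lemma 5 (The first cluster).** *There is a constant $c_0>0$ such that every real polynomial $Q$ with $\deg Q\le c_0N_*$ and $|Q|\le2$ on $Z_0$ satisfies $|Q(0)|\le4\varepsilon^{-1/4}$.*

*Proof.* Use the notation of the proof of Theorem 1 with $k=0$. Let $P(\mu)=Q(K(1-\mu^2))$, let $m\le2c_0N_*$ be its degree, and put $\Gamma=[r-t,r+t]$. Integrating (4) gives $(r+t-\mu)(\mu-r+t)\ge\frac14t^2\sin^2\theta$. Bernstein's inequality and (4) then yield
$$\Big|\frac d{d\theta}P(\mu(\theta))\Big|\le3m\|P\|_\Gamma.$$
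Every $\theta\in[0,\pi]$ is within $2\pi/N$ of some $\theta_i$. Hence $\|P\|_\Gamma\le2+6\pi m\|P\|_\Gamma/N$, and $\|P\|_\Gamma\le4$ for small $c_0$.

Moreover, $t\ge c\delta$ and $1-r-t\le\sigma_0(0)/(2K)\le C\delta\kappa_0^2$. By (10), $|P(1)|\le4e^{Cm\kappa_0}\le4\varepsilon^{-1/4}$ for small $c_0$. ∎

The next lemma is the main step. It shows that a polynomial of degree $c\Phi(M)$ that is bounded on all clusters grows near the origin no more than a polynomial of degree $O(M)$. Put $h_0=k_0+1$, so that $Z_0\subset[0,h_0]$.

**Lemma 6 (Growth near the origin).** *There are constants $c_1\le1\le C_1$ with the following property. Let $K\ge C_1$ and $C_1\le M\le c_1N$. If $\deg Q\le c_1\Phi(M)$ and $|Q|\le1$ on $Z$, then $|Q(z)|\le e^{C_1M}$ for $|z|\le7h_0$.*

*Proof.* We first choose a small constant $\eta$, and then $C_1$ large and $c_1$ small. Unnumbered constants do not depend on these choices. Put $J=\lfloor\eta\min\{K,M^{2\gamma}\}\rfloor$. For large $C_1$, we have $J\ge7h_0$ and $J\ge\frac\eta2\min\{K,M^{2\gamma}\}$. Also,
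$$
J\le\eta K,\qquad MJ^{\alpha-1}\ge\eta^{\alpha-1}.\tag{12}
$$

*The nodes.* Set $\tilde w_{k_0}=w_{k_0}+k_0^\alpha$ and $\tilde w_j=w_j$ for $k_0<j<J$. These weights sum to $J^\alpha$. For small $\eta$ and $c_1$, the integers $m_j=\lfloor M\tilde w_j\rfloor$ lie in $[1,N-1]$. Choose $m_j$ points of $\Sigma_j$ as in Theorem 1(c), and let $X$ be the set of all chosen points. By (12), its cardinality $d$ satisfies
$$
\tfrac12\eta^{\alpha-1}J\le\tfrac12MJ^\alpha\le d\le MJ^\alpha\le M^2.\tag{13}
$$
Let $\mathcal IQ$ interpolate $Q$ on $\phi(X)$. Its Lagrange basis polynomials are
$$
\prod_{x'\in X\setminus\{x\}}\frac{1-z/\phi(x')}{1-\phi(x)/\phi(x')},\qquad x\in X.
$$

*The interpolant.* For $|z|\le7h_0$, the product of the numerators has modulus at most $\exp(C\sum_jm_j/j)\le e^{CM}$.

To estimate the denominators, let $x\in X\cap\Sigma_k$. By Theorem 1(c), the other points of this cluster contribute at least
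$$-M\tilde w_k\big(\pi Lk+\log(k+2)+C\big)\ge-M(\pi Lk\,w_k+C)$$
to $\sum_{x'\ne x}\log|1-x/x'|$. For $j\ne k$, let $y_j\in X\cap\Sigma_j$ minimize $|1-x/y_j|$. The remaining points contribute at least
$$
\sum_{j\ne k}m_j\log|1-x/y_j|\ge M\sum_{j\ne k}\tilde w_j\log|1-x/y_j|-Ck,
$$
because rounding down loses at most $\sum_{1\le j\le2x}\log(2x/j)\le2x$.

Apply Lemma 3 with $R=k_0$ and $y_k=x$. Its term $-k_0^\alpha\log(k/k_0)$ vanishes if $k=k_0$. If $k>k_0$, the extra weight at $k_0$ cancels this term up to a constant, since $|1-x/y_{k_0}|\ge ck$. Finally, passing to $\phi$ by (6) loses at most $dx/K\le2\eta kMJ^{\alpha-1}$. Altogether,
$$
\sum_{x'\ne x}\log\Big|1-\frac{\phi(x)}{\phi(x')}\Big|\ge-CM+k\big((\alpha-2\eta)MJ^{\alpha-1}-C\big)\ge-CM,
$$
by (12), if $\eta$ is small. Since $d\le M^2$, it follows that $|\mathcal IQ(z)|\le e^{CM}$ for $|z|\le7h_0$.

*The remainder.* If $K\le M^{2\gamma}$, then $\deg Q\le c_1MK^\alpha<d$ for small $c_1$. In this case $Q=\mathcal IQ$ and we are done.

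Suppose that $K>M^{2\gamma}$. Then $\deg Q\le c_1\sqrt{2JK/\eta}$. With $\Gamma=[0,K/2]$ and $c_1$ small, (10) gives
$$
|Q(\zeta)|\le2^J\|Q\|_\Gamma\qquad\text{if }\operatorname{dist}(\zeta,\Gamma)\le14J.\tag{14}
$$
We now prove a bound of Coppersmith–Rivlin type for $\|Q\|_\Gamma$. The points $\zeta_j=\phi(\sigma_{j,1})\in Z$, $k_0\le j\le2K$, have consecutive gaps in $[c,5/4]$. Moreover, $\zeta_{k_0}\le k_0+2$, and $\zeta_{\lfloor K\rfloor}>K/2$ for large $K$. Hence each $z_0\in\Gamma$ has $J$ consecutive points $\zeta_j$ within distance $2J$.

By (5), the interpolant of $Q$ at these points has modulus at most $C^J$ at $z_0$. From (11) and (14),
$$\|Q\|_\Gamma\le C^J+2(2/3)^J\|Q\|_\Gamma,$$
and thus $\|Q\|_\Gamma\le2C^J$.

We return to the nodes $\phi(X)\subset[0,2J]$ and apply (11) with $z_0=0$ and $h=2J$. For $|z|\le7h_0$,
$$
|Q(z)-\mathcal IQ(z)|\le4\cdot3^{-d}(2C)^J\le1,
$$
by (13), if $\eta$ is small. ∎

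**Theorem 7 (Lower bound).** *If $0<\varepsilon\le10^{-2}$, then $n_Z(2\varepsilon)\ge c\Phi(N_*)$.*

*Proof.* After rescaling, there is a real polynomial $Q$ of degree $n=n_Z(2\varepsilon)$ with $|Q|\le1$ on $Z$ and
$$Q(0)=1/(2\varepsilon)>4\varepsilon^{-1/4}.$$
Lemma 5 gives $n>c_0N_*$, which proves the theorem if $K<C_1$. Let therefore $K\ge C_1$, and put $M=c_2N_*$ with $c_2=\min\{c_1,c_0/(2C_1)\}$.

If $M<C_1$, then $\Phi(N_*)\le C\sqrt K$. Every point of $\Gamma=[0,K/2]$ is within $k_0+2$ of $Z$, as seen in the preceding proof. Markov's inequality gives $\|Q\|_\Gamma\le1+Cn^2\|Q\|_\Gamma/K$. Since $\|Q\|_\Gamma\ge2$, we get $n\ge c\sqrt K$.

If $M\ge C_1$, suppose that $n\le c_1\Phi(M)$. Consider the Taylor polynomial of $Q$ at $0$ of degree $\lceil C_1M\rceil\le c_0N_*$. By Lemma 6 and (11), it differs from $Q$ by at most $1$ on $Z_0$. It is therefore bounded by $2$ on $Z_0$, and it takes the value $Q(0)$ at $0$. This contradicts Lemma 5. Hence $n>c_1\Phi(M)\ge c_1c_2\Phi(N_*)$. ∎

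The two bounds now give the main result.

**Theorem 8 (Iteration count of GMRES and CG).** *Let $N\ge2$, $0<\delta\le L/4$, $q_b,q_t\in[0,\infty]$ and $10^{-3N}\le\varepsilon\le10^{-2}$. For GMRES applied to the PSM, and for CG with the additive Schwarz preconditioner,*
$$
n(\varepsilon)\asymp N_*\,\delta^{-\alpha}+N_*^\gamma\,\delta^{-1/2},
$$
*where $\alpha$, $\gamma$ and $N_*$ are given by (2). The constants depend only on $L$. The lower bound holds for all $0<\varepsilon\le10^{-2}$.*

*Proof.* Combine Lemma 2 with Theorems 4 and 7, and recall that $K=1/(4\pi\delta)$. ∎

## 4 Comparison of the external conditions

The entries $r$ and $t$ are positive and decrease with the frequency. The contraction factor $\rho$ of the PSM is therefore attained in the first cluster, and Theorem 1(b) gives $1-\rho\asymp\delta(\kappa_0^2+N^{-2})$. The condition number of $\mathcal P$ is $2/(1-\rho)$. Table 1 compares its square root with Theorem 8, at the tolerance $\varepsilon=10^{-6}$ used in [7].

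| External conditions | Square root of the condition number | Worst-case iteration count |
|---|---|---|
| (DD), (DR), (DN) | $\delta^{-1/2}$ | $\delta^{-1/2}$ |
| (RR), (NR), with $N^{-2}\le q\le1$ | $q^{-1/2}\delta^{-1/2}$ | $q^{-1/2}\delta^{-\alpha}+q^{-\gamma/2}\delta^{-1/2}$ |
| (NN) | $N\delta^{-1/2}$ | $N\delta^{-\alpha}+N^\gamma\delta^{-1/2}$ |

*Table 1. Orders of magnitude for fixed $L$. Here $q$ is the external Robin parameter.*

Thus the classification of scalable and robust cases for the PSM in [7] survives every polynomial acceleration. At this tolerance, the condition number gives the right order whenever one external condition is Dirichlet. In the other two rows it can overestimate the count by an unbounded factor. For example, $L=4$ gives $\alpha=1/4$ and $\gamma=2/3$. With (NN) and $\delta=N^{-4/3}$, the count is of order $N^{4/3}$, while the standard estimate is $N^{5/3}$.

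The exponent $\alpha$ also matters in the scalable cases. If $\kappa_0>0$ and we let first $N\to\infty$ and then $\varepsilon\to0$, the first term of Theorem 8 dominates. The best asymptotic contraction factor per step that holds uniformly in $N$ therefore lies between $\exp(-C\kappa_0\delta^\alpha)$ and $\exp(-c\kappa_0\delta^\alpha)$.

Finally, external conditions can change the exponents without changing the contraction factor of the PSM.

**Corollary 9 (Periodic external conditions).** *Replace the conditions at $y=0$ and $y=1$ by periodicity. The contraction factor of the PSM and the condition number of $\mathcal P$ are then the same as for (NN). However, for $N$, $\delta$ and $\varepsilon$ as in Theorem 8,*
$$
n(\varepsilon)\asymp N\delta^{-\alpha(2L)}+N^{\gamma(2L)}\delta^{-1/2},
$$
*where $\alpha(2L)<\alpha(L)$ and $\gamma(2L)<\gamma(L)$ are given by (2) with $2L$ in place of $L$.*

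*Proof.* The frequencies are $2\pi k$, $k\ge0$. The zero mode is that of (NN), which proves the first claim. The matrices in Theorem 1 coincide, up to multiplicity, with those of (NN) for the parameters $2L$ and $2\delta$. Multiplicities play no role in Lemma 2, so Theorems 4 and 7 apply with these parameters. The strict inequalities hold because $\alpha\tan(\pi\alpha)$ is increasing. ∎

For $L=1$ and $\delta\le N^{-2}$, the count is of order $N^\gamma\delta^{-1/2}$ in both cases, with $\gamma\approx0.81$ for Neumann conditions and $\gamma\approx0.73$ for periodic conditions.
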